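# FedSketchPE: A Sharp Communication Threshold for Federated Conversational Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated recommenders let $M$ clients with different item catalogs learn a common $d$-dimensional preference vector over $T$ rounds. Collaboration lowers the total regret from $\widetilde O(M\sqrt{dT})$ to $\widetilde O(\sqrt{dMT})$. The best known algorithm for this task, FedConPE, transmits $\widetilde O(Md^2)$ numbers and relies on conversations with users. We determine how much communication is actually required. Our algorithm FedSketchPE attains regret $\widetilde O(\sqrt{dMT})$ with $\widetilde O(Md+d^2)$ bits and no conversations. Conversely, there is a constant $c>0$ such that, at long horizons, every algorithm that sends at most $c(Md+d^2)$ bits and converses rarely has regret $\widetilde\Omega(M\sqrt{dT})$, as if the clients were isolated. This holds with unlimited interaction. The minimax regret therefore has a single threshold, at $\widetilde\Theta(Md+d^2)$ bits. Finally, conversing in a constant fraction of the rounds reduces the cost to $\widetilde O(Md)$ bits. So conversations are unnecessary for minimax regret, but they provably save communication.

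## 1 Introduction

A large recommendation service runs on many regional servers, each offering its own catalog. Users in different regions often have similar tastes, so feedback gathered in one region can shorten the cold start in another. Sharing that feedback takes bandwidth, and the designer needs to know how much.

The standard model is a federated linear bandit whose clients have fixed, finite, heterogeneous arm sets [Huang et al., 2021]. In its conversational version, a client may also ask users about *key terms*, such as genres [Zhang et al., 2020]. Li, Liu and Lui [2024] use these questions to explore the directions that a client's own arms cover poorly. Their algorithm FedConPE has nearly minimax regret and is cheaper than its predecessors. It leaves three questions open.

- First, FedConPE uploads a $d\times d$ matrix from every client, whereas clients with a common arm set need only $\widetilde O(d)$ numbers each [Wang et al., 2020]. What is the true price of heterogeneity? To our knowledge, no communication lower bound growing with $d$ was known for this model with polynomially many arms.
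- Second, does a fraction of the necessary bandwidth buy a fraction of the benefit?
- Third, what do conversations achieve that a better algorithm could not achieve without them?

We answer the first two questions up to logarithmic factors, and the third by a separation. The table compares the results, counting $\widetilde O(1)$ bits per number.

| Algorithm | Conversations | Regret | Communication |
|---|---|---|---|
| Isolated clients | none | $\widetilde O(M\sqrt{dT})$ | $0$ |
| Fed-PE [Huang et al., 2021] | none | $\widetilde O(\sqrt{dMT})$ | $\widetilde O(Md^2+MdK)$ |
| FedConPE [Li et al., 2024] | used | $\widetilde O(\sqrt{dMT})$ | $\widetilde O(Md^2)$ |
| FedSketchPE (Theorem 1) | none | $\widetilde O(\sqrt{dMT})$ | $\widetilde O(Md+d^2)$ |
| Any algorithm (Theorem 4) | rare | $\widetilde\Omega(M\sqrt{dT})$ | $\le c(Md+d^2)$ |
| Theorem 5 | frequent | $\widetilde O(\sqrt{dMT})$ | $\widetilde O(Md)$ |

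Here $K$ is the number of arms per client. Appendix G discusses earlier work and the origins of our tools. Our contributions are the following.

- We give a computationally efficient algorithm that pays for $d^2$ numbers once for the whole network, instead of once per client.
- We prove a matching all-or-nothing lower bound. Its main part shows that $\Omega(d^2)$ bits are needed before collaboration saves more than a polylogarithmic factor, even though the arm sets never change.
- We show that frequent conversations remove this $d^2$ cost.

## 2 Problem Formulation

### 2.1 Federated Conversational Bandits

Client $i\in[M]$ holds a list $\mathcal A_i$ of at most $K$ arms in $\mathbb R^d$, which no other party knows. In round $t\in[T]$ it plays $a_{i,t}\in\mathcal A_i$ and observes $\langle a_{i,t},\theta\rangle$ plus noise. The regret is
$$R=\mathbb E\sum_{i=1}^M\sum_{t=1}^T\Big(\max_{a\in\mathcal A_i}\langle a,\theta\rangle-\langle a_{i,t},\theta\rangle\Big).$$
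There is also a public set $\mathcal K\subset\mathbb R^d$ of key terms. Querying $k\in\mathcal K$ returns $\langle k,\theta\rangle$ plus noise and incurs no regret. A client makes at most one query per round and at most $Q$ in total.

**Assumption 1.** The arms, the key terms and $\theta$ have norm at most one. The noise variables are independent and 1-subgaussian.

Li et al. also require arms to have unit norm and to span $\mathbb R^d$. Our algorithms need neither condition. The lower bound proofs are unaffected by them, since a client can pad its norms with one extra coordinate and add $d$ arbitrarily close copies of one arm.

Throughout, $L=\log(2dMKT)$, and $c,C$ denote positive absolute constants. The notation $\widetilde O,\widetilde\Omega$ hides powers of $L$.

### 2.2 Communication Model

Clients talk only to a central server. Before each round there is a fixed number of slots, as large as the algorithm wishes, which alternate between uploads and downloads. A party decides whether and what to send from its own observations, the messages it has received, and shared randomness.

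A message is a self-delimiting bit string with a fixed-length header naming its round, slot and client. Thus timing conveys no free information. The *cost* $B$ is the expected total length of all messages, with a broadcast charged once per recipient. The cost and regret of an algorithm are taken in the worst case over instances.

## 3 Algorithms & Theoretical Analysis

### 3.1 Challenges

Phase elimination [Lattimore and Szepesvári, 2020] needs an exploration design and a least squares estimate. Both depend on the Gram matrix of all clients' arms together. With $\widetilde O(Md+d^2)$ bits, a typical client can neither upload its part of this matrix nor download the sum.

The lower bound faces a different obstacle. The vector $\theta$ has only $d$ coordinates, so $\widetilde O(Md)$ bits of advice would tell every client what to play. Counting what the clients must learn therefore cannot yield $d^2$. We have to show that this short advice is expensive to compute.

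### 3.2 Intuition of the Threshold

The leverage scores of all arms in the network sum to at most $d$. Hence $\widetilde O(d)$ sampled arms approximate the Gram matrix, whatever $M$ is. A sketch with $O(L)$ rows lets each client estimate its own scores. We build the design by doubling weights, so each approximation is accurate enough to sample the next one.

For the lower bound, each client has one good arm, and all other arms lie very near a hidden hyperplane. Collaboration helps only if the network notices which arm leaves the hyperplane. We show that cheap protocols cannot even tell whether the hyperplane exists. An interpolation identity reduces this test to correlation with a determinant, and that correlation is exponentially small. This argument weakens as the number of parties grows. We therefore nest it along a tree of depth $O(\log\log M)$.

### 3.3 FedSketchPE Algorithms

Let $q=\lceil C_0L\rceil$ for a large constant $C_0$, and let $S=\lceil\log_2(MKT)\rceil+1$. Phase $\ell=0,1,\dots$ lasts $T_\ell=(S+1)2^\ell$ rounds, and the last phase is cut at the horizon. Initially all arms are active. Each transmitted number is rounded to a multiple of $e^{-C_1L}$ and clipped to $[-e^{C_1L},e^{C_1L}]$, for a large constant $C_1$.

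#### Client-side Algorithm

**Algorithm 1** (client $i$, phase $\ell$; $a$ ranges over its active arms).

1. Set $w_{ia}=1/(MK)$ and $u_i=0$.
2. Repeat $S$ times:
   - Download $P$. Compute $s_{ia}=\|Pa\|^2$ and $\tau_i=2^{-\ell}\sum_aw_{ia}s_{ia}$. Set $u_i\leftarrow\max\{u_i,\tau_i\}$.
   - Double $w_{ia}$ for every $a$ with $s_{ia}>\tau_i$.
   - Independently for each $a$, with probability $p_{ia}=\min\{1,qw_{ia}s_{ia}\}$, upload $\sqrt{w_{ia}/p_{ia}}\,a$.
3. In each of $T_\ell$ rounds, independently, play $a$ with probability $w_{ia}/T_\ell$ and record the reward $x$. With the remaining probability, play any active arm and record nothing. Let $G_i=\sum aa^\top$ and $W_i=\sum xa$, summed over recorded plays.
4. Repeat $q$ times: download $\hat\theta$ and upload $W_i-G_i\hat\theta$.
5. Download the final $\hat\theta$. Eliminate every $a$ with $\max_{b\text{ active}}\langle b-a,\hat\theta\rangle>8\sqrt{qu_i}$.

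#### Server-side Algorithm

**Algorithm 2** (server, phase $\ell$).

1. Set $\widetilde V=qI$. Repeat $S$ times:
   - Draw $\Gamma\in\{\pm1\}^{q\times d}$ uniformly and broadcast $P=q^{-1/2}\Gamma\widetilde V^{-1/2}$.
   - Reset $\widetilde V=qI+\sum vv^\top$, summed over the vectors $v$ just uploaded.
2. After the plays, set $\hat\theta=0$. Repeat $q$ times: broadcast $\hat\theta$ and update
$$\hat\theta\leftarrow\hat\theta+\widetilde V^{-1}\Big(\sum_i(W_i-G_i\hat\theta)-q\hat\theta\Big).$$
3. Broadcast $\hat\theta$.

### 3.4 Theoretical Analysis

Theorems 1, 2, 3 and 5 are proved in Appendices C, D, E and F, respectively.

**Theorem 1 (Regret and communication upper bound).** *FedSketchPE uses no conversations. It has regret $O(\sqrt{dMT}\,L^{3/2}+ML)$ and cost $O((Md+d^2)L^4)$.*

*Remark 1.* Up to logarithmic factors, this improves on the cost of FedConPE by a factor $\min\{M,d\}$. A client performs $\widetilde O(Kd+T)$ arithmetic operations, and the server performs $\widetilde O(d^3+Md)$ in expectation. The server sees $\widetilde O(d)$ rescaled arms, and we make no privacy claim.

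In Theorems 2–4, $d$ exceeds an absolute constant, $K\ge d$, and the key term set is arbitrary.

**Theorem 2 (Quadratic communication lower bound).** *Let $2\le M\le d$, let $D\ge2$ be an integer, and let $T\ge(Q+1)d^{34D}$. Every algorithm with cost*
$$B\le c\,d^2/M^{1/(2^D-1)}$$
*has regret at least $c\,32^{-D}M\sqrt{dT}$.*

*Remark 2.* Take $D$ constant. For every fixed $\varepsilon>0$, a budget of $cd^2/M^\varepsilon$ bits then leaves regret $\Omega(M\sqrt{dT})$, already when $T/(Q+1)$ is polynomial in $d$.

**Theorem 3 (Per-client communication lower bound).** *Let $T\ge(Q+1)d^3$. Every algorithm with cost $B\le cMd$ has regret at least $cM\sqrt{dT}$.*

Together these give our main result.

**Theorem 4 (Sharp threshold).** *Let $M\ge2$ and $T\ge M+(Q+1)d^{C\log\log d}$. The least regret $R^*(B)$ attainable at cost $B$ satisfies*
$$R^*(B)\ge\frac{c\,M\sqrt{dT}}{\log^5M}\quad\text{if }B\le c(Md+d^2),$$
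$$R^*(B)\le C\sqrt{dMT}\,L^{3/2}\quad\text{if }B\ge C(Md+d^2)L^4 .$$

*Proof.* The second claim is Theorem 1. For $M>d$, the first is Theorem 3. For $M\le d$, apply Theorem 2 with the least $D\ge2$ such that $2^D-1\ge\log_2M$. Then $M^{1/(2^D-1)}\le2$ and $32^D\le(4\log_2M)^5$. ∎

*Remark 3.* Both levels are tight up to logarithmic factors. Isolated clients achieve $\widetilde O(M\sqrt{dT})$, and $\Omega(\sqrt{dMT})$ is unavoidable with unlimited communication [Huang et al., 2021; Li et al., 2024].

**Theorem 5 (Communication cost with frequent conversations).** *Suppose some distribution $\pi$ on $\mathcal K$ satisfies $\mathbb E_{k\sim\pi}kk^\top\succeq(\gamma/d)I$ with $\gamma>0$, and let $1\le Q\le T$. Then there is an algorithm with cost $O(MdL^2)$ and regret $O\big(M+T\sqrt{dML/(\gamma Q)}\big)$.*

*Remark 4.* If $\mathcal K$ contains an orthonormal basis, then $\gamma=1$. With $Q=\Omega(T)$ and $T\ge M$, the regret is then $\widetilde O(\sqrt{dMT})$. For example, take $M\approx\sqrt d$ and $T=d^{\Theta(\log\log d)}$ as in Theorem 4. Nearly minimax regret costs $\widetilde O(d^{3/2})$ bits with frequent conversations and $\Omega(d^2)$ bits without conversations.

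## 4 Conclusion

With heterogeneous fixed arm sets and rare conversations, collaboration begins to pay at $\widetilde\Theta(Md+d^2)$ bits, and at that point it pays in full. Frequent conversations eliminate the quadratic term. We have not determined the optimal cost outside the rare-conversation regime, or the exact logarithmic factors. It is also open whether the loss $M^\varepsilon$ in Remark 2 can be removed at polynomial horizons.

## References

- D. Achlioptas. Database-friendly random projections. *JCSS*, 2003.
- S. Amani, T. Lattimore, A. György, L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. *ICML*, 2023.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- M. R. Christiansen. Hilbert–Schmidt estimates for fermionic 2-body operators. arXiv:2305.00834, 2023.
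- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- M. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- X. Dai et al. A multi-agent conversational bandit approach to online evaluation and selection of user-aligned LLM responses. arXiv:2501.01849, 2025.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- L. Fan, R. Zhou, C. Tian, C. Shen. Federated linear bandits with finite adversarial actions. *NeurIPS*, 2023.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
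- R. Huang, W. Wu, J. Yang, C. Shen. Federated linear contextual bandits. *NeurIPS*, 2021.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Li, M. Liu, J. C. S. Lui. FedConPE: Efficient federated conversational bandits with heterogeneous clients. *IJCAI*, 2024.
- J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*, 2012.
- A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- X. Sun, C. Wang. Randomized communication complexity for linear algebra problems over finite fields. *STACS*, 2012.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
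- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- F. Visconti. Hilbert–Schmidt norm estimates for fermionic reduced density matrices. arXiv:2504.03488, 2025.
- C. Wang. Communication complexity of integer matrix singularity. arXiv:2610.33521, 2026.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.
- C. N. Yang. Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors. *Rev. Mod. Phys.*, 1962.
- H. Yang, H. Xie, X. Liu, D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.
- X. Zhang, H. Xie, H. Li, J. C. S. Lui. Conversational contextual bandit: Algorithm and application. *WWW*, 2020.
- Y. Zhang, M. Wainwright, M. Jordan. Distributed estimation of generalized matrix rank: Efficient algorithms and lower bounds. *ICML*, 2015.

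## Appendix A. Summary of Notations

| Symbol | Meaning |
|---|---|
| $M,d,K,T$ | Clients, dimension, arms per client, rounds |
| $Q,B,R$ | Queries per client, cost in bits, regret |
| $L$ | $\log(2dMKT)$ |
| $\Vert x\Vert_V$ | $\sqrt{x^\top Vx}$ |
| $z^*$ | Conjugate transpose of $z$ |
| $\mathcal{CN}(0,\Sigma)$ | Circular complex Gaussian with $\mathbb Ezz^*=\Sigma$, called standard if $\Sigma=I$ |

Other symbols are local to the proof that introduces them. Tensors carry the Frobenius norm.

## Appendix B. Preliminaries

We use the following known facts, together with Pinsker's inequality.

**Fact 1** [Achlioptas, 2003]. For fixed $x$ and uniform $\Gamma\in\{\pm1\}^{q\times d}$, we have $\|\Gamma x\|^2/q\in[0.9,1.1]\cdot\|x\|^2$ except with probability $2e^{-cq}$.

**Fact 2** [Tropp, 2012]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $2/q$, and their means sum to at most $I$. Then their sum is within $0.05$ of its mean in operator norm, except with probability $2de^{-cq}$.

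**Fact 3.** Standard complex Gaussians have the following properties.

- (a) If a set has probability at least $1/2$, the distance to it exceeds $t$ with probability at most $e^{-t^2}/2$ [Borell, 1975].
- (b) For a $k\times k$ standard Gaussian matrix $G$, $\Pr[\lambda_{\min}(GG^*)\le x]\le kx$ [Edelman, 1988]. For a uniform unit vector $v\in\mathbb C^k$, $\Pr[|v_k|^2\le x]\le kx$.
- (c) If $f$ is a combination of complex Hermite polynomials of bidegree $(k,k')$, then each $\partial f/\partial z_j$ is one of bidegree $(k-1,k')$, and $\sum_j\mathbb E|\partial f/\partial z_j|^2=k\,\mathbb E|f|^2$. The analogous statement holds for $\partial/\partial\bar z_j$.
- (d) Shifting $\mathcal{CN}(0,\sigma^2I)$ by $x$ gives KL divergence $\|x\|^2/\sigma^2$.

**Fact 4** [Razborov, 1992]. Alice holds $x\in\{0,1\}^m$ and Bob holds $y\in\{0,1\}^m$. Distinguishing $\langle x,y\rangle=0$ from $\langle x,y\rangle=1$ with error at most $1/3$ takes $\Omega(m)$ bits, even with public randomness.

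## Appendix C. Proof of Theorem 1 (Regret and Communication Upper Bound)

Fix a phase $\ell$. A phase that starts has $2^\ell\le T$. Write $V=qI+\sum_{i,a}w_{ia}aa^\top$ for the current weights.

We work on the event that all concentration bounds invoked below hold and that all noise values are at most $\sqrt q$ in magnitude. For large $C_0$, this event fails with probability at most $e^{-10L}$. Its failure contributes negligibly to the regret and to the cost.

**Lemma 1 (Design).** *At every step, before doubling,*
$$0.9V\preceq\widetilde V\preceq1.1V,\qquad \tfrac12\|a\|^2_{V^{-1}}\le s_{ia}\le2\|a\|^2_{V^{-1}}.\tag{1}$$
*After the last step, the first relation still holds, and*
$$\sum_aw_{ia}\le T_\ell,\qquad \max_{a\text{ active for }i}\|a\|_{V^{-1}}^2\le2u_i,\qquad\sum_iu_i\le2dS\,2^{-\ell}.$$

*Proof.* By Markov's inequality, the arms that a client doubles in one step have total weight below $2^\ell$. So $\sum_aw_{ia}\le1+S2^\ell\le T_\ell$, and $I\preceq V\preceq e^{O(L)}I$.

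We prove (1) by induction. Initially $qI\preceq V\preceq(q+1)I$. The first relation and Fact 1 imply the second. Rounding $P$ does not affect this, because $\|a\|_{V^{-1}}\ge e^{-O(L)}\|a\|$.

Let $V'\succeq V$ be the matrix after doubling. The next $\widetilde V$ has mean $V'$ before rounding. Whenever $0<p_{ia}<1$, we have $(w_{ia}/p_{ia})\|a\|^2_{V'^{-1}}\le2/q$. Conjugating by $V'^{-1/2}$ and applying Fact 2 gives $0.95V'\preceq\widetilde V\preceq1.05V'$. The uploaded vectors have norm $e^{O(L)}$, so the first relation survives their rounding.

An arm doubled in all $S$ steps would have weight $2^{S-1}/(MK)\ge2^\ell$ before the last one, which is impossible. So each arm has $s_{ia}\le\tau_i\le u_i$ at some step. Since $V$ only increases, $\|a\|_{V^{-1}}^2\le2u_i$ at the end. Finally, (1) gives $\sum_{i,a}w_{ia}s_{ia}\le2d$ before each doubling. Summing over the $S$ steps bounds $\sum_iu_i$. ∎

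**Lemma 2 (Estimation).** *At the end of a completed phase, $|\langle a,\hat\theta-\theta\rangle|\le4\sqrt{qu_i}$ for every active arm $a$ of every client $i$.*

*Proof.* Let $G=qI+\sum_iG_i$ and $\bar\theta=G^{-1}\sum_iW_i$. We have $\mathbb EG=V$ and $\|a\|_{V^{-1}}^2\le1/q$. So Fact 2 gives $0.9V\preceq G\preceq1.1V$, and hence $\|a\|_{G^{-1}}\le1.5\sqrt{u_i}$.

The plays within a phase do not depend on its rewards. Conditionally on them, $\langle a,\bar\theta-\theta\rangle$ is a bias of size at most $\sqrt q\|a\|_{G^{-1}}$ plus an $\|a\|_{G^{-1}}$-subgaussian variable. Its magnitude is thus at most $3\sqrt{qu_i}$, except with probability $2e^{-q/2}$.

The eigenvalues of $G^{1/2}\widetilde V^{-1}G^{1/2}$ lie in $[9/11,11/9]$. Each server update therefore shrinks $\|\hat\theta-\bar\theta\|_G$ by a factor of at least four, up to rounding. Initially this norm is at most $2MT$. After $q$ updates it is at most one, which adds at most $1.5\sqrt{u_i}$ to the error. ∎

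*Proof of Theorem 1.* By Lemma 2, an optimal arm is never eliminated, and each surviving arm has gap at most $16\sqrt{qu_i}$. By Lemma 1 and Cauchy–Schwarz, the regret of phase $\ell+1$ is at most
$$16\,T_{\ell+1}\sqrt{2qMdS\,2^{-\ell}}=O\big(S\sqrt{qdMT_\ell}\big).$$
The sum over completed phases $\ell$ is geometric, and phase $0$ costs $O(ML)$. This gives the regret bound.

By (1), a design step uploads at most $4qd$ vectors in expectation. A phase therefore transmits $O(Sq(Md+d^2))$ numbers. There are $O(L)$ phases, and each number or header takes $O(L)$ bits. ∎

## Appendix D. Proof of Theorem 2 (Quadratic Communication Lower Bound)

Lemmas 3–5 bound the correlation of a protocol with a determinant. Lemma 6 deduces that near-singularity is hard to detect. We then construct the bandit instance.

### D.1 Correlation with a determinant

We give exterior algebras the norm in which wedges of distinct basis vectors are orthonormal, and we set $0^0=1$.

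**Lemma 3 (Wedge products).** *If $\psi_i$ has degree $j_i$ and $J=\sum_ij_i$, then*
$$\|\psi_1\wedge\dots\wedge\psi_m\|\le\Big(J^J\Big/\prod_ij_i^{j_i}\Big)^{1/4}\prod_i\|\psi_i\|.$$

*Proof.* The constants telescope, so it suffices to treat two unit forms $\psi,\chi$ of degrees $j,j'\ge1$. View them as antisymmetric unit tensors over a space $E$. Then $\psi\wedge\chi$ is $\binom{j+j'}j^{1/2}$ times the projection of $\psi\otimes\chi$ onto antisymmetric tensors.

Let $W_s$ exchange the first $s$ slots of the two factors. Exactly $\binom js\binom{j'}sj!\,j'!$ permutations move $s$ slots of the first factor into the second. By antisymmetry, for any $\psi',\chi'$ of degrees $j,j'$,
$$\langle\psi\wedge\chi,\psi'\wedge\chi'\rangle=\sum_s(-1)^s\binom js\binom{j'}s\langle\psi\otimes\chi,W_s(\psi'\otimes\chi')\rangle.\tag{2}$$
Let $\rho_s^\psi$ be the partial trace of $\psi\psi^*$ that keeps $s$ slots. Then $\langle\psi\otimes\chi,W_s(\psi\otimes\chi)\rangle=\operatorname{tr}(\rho_s^\psi\rho_s^\chi)$.

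For a unit vector $x\in\mathbb R^2$, let $\psi_x=\psi\otimes x^{\otimes j}$, a unit form over $E\otimes\mathbb C^2$. If $x\perp y$, then (2) gives $\|\psi_x\wedge\psi_y\|=1$. Rotate $(x,y)$ by an angle $\alpha$ to obtain $(x',y')$. Then $\langle x,x'\rangle\langle y,y'\rangle=\cos^2\alpha$ and $\langle x,y'\rangle\langle y,x'\rangle=-\sin^2\alpha$. So (2) gives
$$1\ge\langle\psi_x\wedge\psi_y,\psi_{x'}\wedge\psi_{y'}\rangle=\sum_s\binom js^2\|\rho_s^\psi\|_F^2(\cos\alpha)^{2j-2s}(\sin\alpha)^{2s}.$$
Equivalently, $\sum_s\binom js^2\|\rho_s^\psi\|_F^2\,t^s\le(1+t)^j$ for all $t>0$. The same argument applies to $\chi$. By (2) and Cauchy–Schwarz,
$$\|\psi\wedge\chi\|^2\le(1+t)^{j/2}(1+1/t)^{j'/2}.$$
Take $t=j'/j$. ∎

Let $e_1,e_1',\dots,e_n,e_n'$ be the standard basis of $\mathbb C^{2n}$. For an $n\times n$ matrix $X$, put $[X]=\sum_{j,j'}X_{jj'}\,e_j\wedge e'_{j'}$. These forms commute. Let $\operatorname{top}$ extract the coefficient of $e_1\wedge e_1'\wedge\dots\wedge e_n\wedge e_n'$, so that $\operatorname{top}\exp[X]=\det X$. For a list $Z=(z_a)$ of vectors in $\mathbb C^n$, define
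$$\Phi(Z)=\bigwedge_a\big(1+[z_az_a^*-I]\big),\qquad\Psi(Z)=\operatorname{top}\Phi(Z).$$
Let $\Phi_k$ be the part of $\Phi$ of degree $2k$.

**Lemma 4 (One party).** *Let $Z$ consist of at most $r$ independent standard Gaussian vectors, and let $\mathcal E$ be an event of probability $e^{-b}$. Then*
$$\big\|\mathbb E[\Phi_k(Z)\mid\mathcal E]\big\|\le9e^{2\sqrt b}(4rk)^{k/2}.$$

*Proof.* Let $f(Z)$ be the coordinate of $\Phi_k(Z)$ along an arbitrary unit form. It is a combination of the products $\prod_{a\in A}(z_{a,j_a}\bar z_{a,j'_a}-\delta_{j_aj'_a})$ with $|A|=k$. These are orthonormal Hermite polynomials of bidegree $(k,k)$. For each $A$, a basis form collects $k!^2$ of them, with signs, and distinct basis forms collect disjoint sets. Hence $\mathbb E|f|^2\le\binom rkk!^2\le(rk)^k$.

Let $F_{s,s'}=\partial^s\bar\partial^{s'}f$ be the full tensor of derivatives, and put
$$F(Z)^2=\sum_{s,s'}\frac{\|F_{s,s'}(Z)\|^2}{s!\,s'!}.$$
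By Fact 3(c), $\mathbb EF^2=\sum_{s,s'}\binom ks\binom k{s'}\mathbb E|f|^2\le(4rk)^k$.

Differentiating in $z_{a,j}$ replaces the $a$-th factor of $\Phi$ by $e_j$ wedged with a form independent of $j$. A second holomorphic derivative in $z_a$ gives zero. So for fixed $a_1,\dots,a_s$, the tensor $F_{s,s'}$ is antisymmetric in the coordinate indices $j_1,\dots,j_s$. The same holds for its antiholomorphic indices.

Let $Y$ be a perturbation of $Z$, written as a matrix with rows indexed by $a$, and let $t=\|Y\|_F$. In the Taylor expansion of $f(Z+Y)$, we may antisymmetrize $Y^{\otimes s}$ over its coordinate indices. The squared norm of the result is the $s$-th elementary symmetric function of the eigenvalues of $Y^*Y$, which is at most $t^{2s}/s!$. By Cauchy–Schwarz,
$$|f(Z+Y)|\le\sum_{s,s'}\frac{t^{s+s'}}{s!\,s'!}\cdot\frac{\|F_{s,s'}(Z)\|}{\sqrt{s!\,s'!}}\le F(Z)\sum_s\frac{t^{2s}}{s!^2}\le e^{2t}F(Z).$$

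The set $\{F^2\le2(4rk)^k\}$ has probability at least $1/2$. If $\varrho$ is the distance to it, then $|f|\le\sqrt2\,(4rk)^{k/2}e^{2\varrho}$. By Fact 3(a), $\Pr[\varrho>\sqrt b+x\mid\mathcal E]\le e^{-x^2}/2$ for $x\ge0$. Therefore $\mathbb E[e^{2\varrho}\mid\mathcal E]\le(1+e\sqrt\pi)e^{2\sqrt b}$. Finally, $\sqrt2(1+e\sqrt\pi)<9$. ∎

Now split $Z$ into $m\le n/12$ blocks $Z_1,\dots,Z_m$, each of at most $r\le n/1000$ vectors. Call a set of lists *simple* if it is a disjoint union of at most $\exp(n^2/(16m))$ measurable product sets $\mathcal E_1\times\dots\times\mathcal E_m$.

**Lemma 5 (Many parties).** *If $Z$ is standard Gaussian and $\mathcal R$ is simple, then $|\mathbb E[\Psi(Z)\mathbf 1_{\mathcal R}(Z)]|\le n!\,e^{-n/4}$.*

*Proof.* Consider a product set $\mathcal E$ with $\Pr[\mathcal E_i]=e^{-b_i}$, and let $b=\sum_ib_i$. The blocks remain independent given $\mathcal E$, so
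$$\mathbb E[\Psi\mid\mathcal E]=\sum_{k_1+\dots+k_m=n}\operatorname{top}\bigwedge_i\mathbb E[\Phi_{k_i}(Z_i)\mid\mathcal E_i].$$
There are at most $2^{n+m}$ terms. By Lemmas 3 and 4, each has magnitude at most
$$\frac{n^{n/2}}{\prod_ik_i^{k_i/2}}\prod_i9e^{2\sqrt{b_i}}(4rk_i)^{k_i/2}\le9^me^{2\sqrt{mb}}(4rn)^{n/2}.$$
Since $n^n\le e^nn!$ and $e\sqrt{16/1000}<e^{-1}$, we obtain
$$|\mathbb E[\Psi\mid\mathcal E]|\le18^me^{2\sqrt{mb}}e^{-n}\,n!.$$
Put $\tau=4m/n\le1/3$. Then $2\sqrt{mb}\le\tau b+n/4$ and $18^m\le e^{n/4}$. So $|\mathbb E[\Psi\mathbf 1_{\mathcal E}]|\le\Pr[\mathcal E]^{1-\tau}e^{-n/2}n!$. By Hölder's inequality, the sum of $\Pr[\mathcal E]^{1-\tau}$ over the pieces of $\mathcal R$ is at most $\exp(\tau n^2/(16m))=e^{n/4}$. ∎

### D.2 Testing for near-singularity

Set $\lambda_0=0$, $\lambda_1=1/n$, and $\lambda_l=(l-1)^2$ for $2\le l\le n$. Let $\epsilon>0$, and let $g_0,\dots,g_n$ be independent standard Gaussians in $\mathbb C^n$. Define
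$$\Sigma_l=\epsilon I+\sum_{l'\ne l}\lambda_{l'}g_{l'}g_{l'}^*.$$
Let $P_l$ be the law of $Z$ obtained by drawing $\Sigma_l$ once and then drawing the $z_a$ independently from $\mathcal{CN}(0,\Sigma_l)$. We call $\Sigma_0$ *regular*. We call $\Sigma_1$ *flat*, since it has eigenvalue $\epsilon$ in the direction orthogonal to $g_2,\dots,g_n$.

**Lemma 6 (Indistinguishability).** *For every simple set $\mathcal R$,*
$$|P_0(\mathcal R)-P_1(\mathcal R)|\le\frac7n+ne^{-n/4}\big(1+\log(1+n^2/\epsilon)\big).$$

*Proof.* **Step 1: an identity of measures.** Take Fourier transforms against $\exp(2\mathrm i\operatorname{Re}\sum_a\xi_a^*z_a)$, and write $\Xi=\sum_a\xi_a\xi_a^*$. Gaussian vectors with covariance $\Sigma$ have transform $e^{-\operatorname{tr}\Sigma\Xi}$. Since $\mathbb Ee^{-\lambda g^*\Xi g}=\det(I+\lambda\Xi)^{-1}$,
$$\widehat P_l=\det(I+\lambda_l\Xi)\,\widehat P_0 .$$
Let $w_l=\prod_{l'\ne l}(\lambda_{l'}-\lambda_l)^{-1}$. By Lagrange interpolation, for any polynomial $p$ of degree at most $n$, the sum $\sum_lw_lp(\lambda_l)$ is $(-1)^n$ times its $n$-th coefficient. Hence $\sum_lw_l=0$ and $\sum_lw_l\widehat P_l=\det(-\Xi)\widehat P_0$.

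The standard Gaussian density times $zz^*-I$ has transform $-\xi\xi^*e^{-\|\xi\|^2}$. Also $[\xi\xi^*]\wedge[\xi\xi^*]=0$. So the standard Gaussian density times $\Psi$ has transform
$$e^{-\operatorname{tr}\Xi}\operatorname{top}\bigwedge_a(1-[\xi_a\xi_a^*])=e^{-\operatorname{tr}\Xi}\det(-\Xi).$$
Push this measure forward by $z_a\mapsto\Sigma^{1/2}z_a$ and divide by $\det\Sigma$. The transform becomes $e^{-\operatorname{tr}\Sigma\Xi}\det(-\Xi)$. Now average over $\Sigma=\Sigma_0$. All measures are finite, because $\det\Sigma_0\ge\epsilon^n$. By uniqueness of Fourier transforms,
$$\sum_lw_lP_l(\mathcal R)=\mathbb E\Big[\frac{\Psi(Z)\,\mathbf 1\{\Sigma_0^{1/2}Z\in\mathcal R\}}{\det\Sigma_0}\Big],\tag{3}$$
where $Z$ is standard Gaussian and independent of $\Sigma_0$.

**Step 2: the right side is small.** For fixed $\Sigma_0$, the event in (3) is simple. By Lemma 5, the right side has magnitude at most $n!\,e^{-n/4}\,\mathbb E(\det\Sigma_0)^{-1}$.

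Let $G=(g_1,\dots,g_n)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\epsilon'=\epsilon/n^2$. Then
$$\det\Sigma_0=\det\Lambda\cdot\det(\epsilon\Lambda^{-1}+G^*G)\ge w_0^{-1}\det(\epsilon'I+G^*G)\ge w_0^{-1}\prod_{j=1}^n(\epsilon'+\gamma_j).$$
Here $\gamma_j$ is the squared distance from $g_j$ to the span of $g_1,\dots,g_{j-1}$. The last inequality is Gram–Schmidt applied to the columns of $G$ stacked on $\sqrt{\epsilon'}I$. The $\gamma_j$ are independent gamma variables of shapes $n,n-1,\dots,1$. A shape $a\ge2$ has $\mathbb E\gamma^{-1}=1/(a-1)$, and shape one has $\mathbb E(\epsilon'+\gamma)^{-1}\le1+\log(1+1/\epsilon')$. Thus
$$\Big|\sum_lw_lP_l(\mathcal R)\Big|\le w_0\,ne^{-n/4}\big(1+\log(1+n^2/\epsilon)\big).$$

**Step 3: two weights dominate.** Put $k=n-1$, so that $w_0=n/k!^2$. For $1\le j\le k$,
$$|w_{j+1}|=\frac2{(k-j)!\,(k+j)!\,(j^2-1/n)}\le\frac4{k!^2j^2}.$$
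So $\sum_{l\ge2}|w_l|\le7w_0/n$. Since $\sum_lw_l=0$,
$$w_0(P_0-P_1)=\sum_lw_lP_l-\sum_{l\ge2}w_l(P_l-P_1).$$
Evaluating both sides on $\mathcal R$ proves the lemma. ∎

We also need a regression form of these distributions. Write $z\sim\mathcal{CN}(0,\Sigma)$ as $(u,s)\in\mathbb C^{n-1}\times\mathbb C$. Then $s=u^\top\beta+\sigma\xi$, where $\xi$ is standard Gaussian and independent of $u$, and $\beta,\sigma$ are functions of $\Sigma$.

**Lemma 7 (Regression parameters).** *Let $2\le n\le d$ and $\epsilon\le1$.*

- *(a) For regular or flat $\Sigma$, $\|\beta\|^2\le d^6$ except with probability $2/d$.*
- *(b) For regular $\Sigma$, $\sigma^2\ge d^{-3}$ except with probability $1/d$.*
- *(c) For flat $\Sigma$, $\sigma^2\le d^3\epsilon$ except with probability $d^{-2}$.*

*Proof.* We use Fact 3(b) in each part.

(a) The covariance of $u$ dominates $\widetilde G\widetilde G^*$, where the square matrix $\widetilde G$ holds the first $n-1$ coordinates of $g_2,\dots,g_n$. So $\|\beta\|^2\le\Sigma_{nn}/\lambda_{\min}(\widetilde G\widetilde G^*)$. Since $\mathbb E\Sigma_{nn}\le d^3$, the numerator exceeds $d^4$ with probability at most $1/d$. The denominator is below $d^{-2}$ with probability at most $1/d$.

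(b) We have $\sigma^2\ge\lambda_{\min}(\Sigma)\ge\lambda_{\min}(GG^*)/n$.

(c) Let $v$ be a unit vector orthogonal to $g_2,\dots,g_n$. Then $\sigma^2\le v^*\Sigma v/|v_n|^2=\epsilon/|v_n|^2$. ∎

### D.3 The bandit instance

*Proof of Theorem 2.* Below, $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

**Step 1: the tree.** Put
$$\mu=\lfloor\log_2M\rfloor,\qquad h=\Big\lceil\frac{\mu}{2^D-1}\Big\rceil,\qquad\mu_j=\min\{\mu,\ h(2^j-1)+21j\}.$$
Let $H$ be the least $j$ with $\mu_j=\mu$. Then $1\le H\le D$ and $2^H\le2\log_2d$. Take the tree of height $H$ in which each node at depth $j<H$ has $m_j=2^{\mu_{j+1}-\mu_j}$ children. It has at most $2d$ nodes. Its $2^\mu\ge M/2$ leaves are clients, and the remaining clients get the single arm $0$.

Define
$$k_j=\lfloor d/2^{10j+2}\rfloor,\qquad n_j=k_j+1,\qquad B_j=100\cdot2^{j-\mu_j}B .$$
All $k_j$ with $j\le H$ are at least $d/\log^{O(1)}d$. For $j<H$, the definition of $\mu_j$ gives
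$$\log_2m_j\le\mu_j-21j+h+21.$$
This has two consequences. First, $2\log_2m_j\le\mu+h+21\le4\mu/3+22$, so $m_j=O(d^{2/3})$. Second, $n_j^2/(16m_j)\ge d^2\,2^{j-\mu_j-h-29}$. By hypothesis, $B\le2cd^2\,2^{-h}$. So for small $c$ and large $d$,
$$m_j\le n_j/12,\qquad k_{j+1}\le n_j/1000,\qquad2^{B_j+1}\le\exp\big(n_j^2/(16m_j)\big).\tag{4}$$

**Step 2: the arms.** Let $\delta=d^{-6}$ and $\epsilon=d^{-20H-18}$. A node $\nu$ at depth $j$ holds features $X_\nu\in\mathbb C^{k_j\times k_0}$ and labels $y_\nu\in\mathbb C^{k_j}$. The root $o$ has $X_o=I$ and standard Gaussian labels $y_o=\xi_o$.

Each internal node $\nu$, at depth $j$, independently draws an $n_j\times n_j$ covariance $\Sigma_\nu$ of a prescribed type, flat or regular. Let $\beta_\nu,\sigma_\nu$ be its regression parameters. Each child $\kappa$ of $\nu$ gets
$$X_\kappa=U_\kappa X_\nu,\qquad y_\kappa=U_\kappa y_\nu+\delta^{j+1}\sigma_\nu\xi_\kappa .$$
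Given $\Sigma_\nu$, the $k_{j+1}$ rows of each $U_\kappa$ are independent copies of $u^\top$. The vectors $\xi_\kappa$ are independent standard Gaussians.

Each leaf $i$ picks a uniform $J_i\in[k_H]$ and adds $\delta^{H+1}$ to its $J_i$-th label. Its arms are the rows of $(X_i,y_i)/d^{4H+3}$, viewed in $\mathbb R^{2k_0+2}\subseteq\mathbb R^d$ and projected onto the unit ball.

**Step 3: the experiments.** Let $\Delta=\frac1{10}\sqrt{k_H/T}$. We run the algorithm with *simulated feedback*: arm $J_i$ of leaf $i$ returns $\mathcal N(\Delta,1)$, and all other arms and all key terms return $\mathcal N(0,1)$.

Choose a uniform leaf $i_\star$, hidden from the algorithm. Let $\nu_j$ be its ancestor at depth $j$. We *accept* if both of the following hold:

- Client $i_\star$ plays arm $J_{i_\star}$ more than $T/2$ times.
- For every $j<H$, the links of the clients below $\nu_j$ carry at most $B_j$ bits in total.

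In experiment $j\in\{0,\dots,H\}$, the nodes $\nu_0,\dots,\nu_{j-1}$ are regular and all other internal nodes are flat. Let $p_j$ be its acceptance probability.

Suppose the algorithm has regret $R\le2^\mu\Delta T/100$. We will show that $p_0\ge0.9$, $p_H\le0.1$ and $|p_0-p_H|=o(1)$. This contradiction gives $R>2^\mu\Delta T/100\ge c\,32^{-D}M\sqrt{dT}$, as required.

**Step 4: $p_0\ge0.9$.** We have $\mathbb E\|U_\kappa\|_F^2\le d^5$. By Markov's inequality and Lemma 7(c), with probability $1-o(1)$ all nodes satisfy
$$\|U_\kappa\|\le d^4,\qquad\|\xi_\kappa\|\le d^2,\qquad\sigma_\nu^2\le d^3\epsilon.$$
Fix such an outcome. By induction, a node at depth $j$ satisfies
$$\|X\|\le d^{4j},\qquad\|y\|\le(j+1)d^{4j+2},\qquad\|y-Xy_o\|\le j\,d^{4j}\sqrt\epsilon$$
before the leaves alter their labels. So no arm is changed by the projection. Put
$$\theta=d^{4H+3}\delta^{-H-1}\Delta\cdot(-\bar y_o,1).$$
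Then $\|\theta\|\le d^{10H+12}\Delta\le1$, so this is a valid instance.

The arm made from a row $(x^\top,y)$ has mean reward $\Delta\delta^{-H-1}\operatorname{Re}(y-x^\top y_o)$. This is within $\Delta/d^2$ of its simulated mean. We have $T\Delta^2\le d$, $M\le d$ and $T\ge(Q+1)d^{20H+28}$. So the KL divergence between the run with true Gaussian feedback and the simulated run is at most
$$MT\Delta^2d^{-4}+MQ\|\theta\|^2\le d^{-2}+Qd^{20H+26}/T\le2d^{-2}.$$

In this experiment $i_\star$ is independent of the instance. Under true feedback, the expected traffic below $\nu_j$ is thus at most $2^{-\mu_j}B$. Some traffic condition fails with probability at most $\sum_j2^{-j}/100\le0.02$. Every arm of a leaf $i$ other than $J_i$ has gap at least $\Delta/2$. So the first acceptance condition fails with probability at most $4R/(2^\mu\Delta T)\le0.04$. Hence $p_0\ge0.94-o(1)$.

**Step 5: $p_H\le0.1$.** Now the parent of $i_\star$ is regular, and the labels of $i_\star$ contain independent noise $\delta^H\sigma\xi$. By Lemma 7(b) and Fact 3(d), removing its label shift $\delta^{H+1}$ changes the experiment by $O(1/d)$ in total variation.

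Next remove the simulated mean $\Delta$ from arm $J_{i_\star}$. The resulting run is independent of $J_{i_\star}$. It plays that arm $T/k_H$ times in expectation and accepts with probability at most $1/k_H$. Its KL divergence from the run that keeps the mean $\Delta$ is $\Delta^2T/(2k_H)=1/200$. By Pinsker's inequality, $p_H\le0.05+o(1)$.

**Step 6: consecutive experiments are close.** Experiments $j$ and $j+1$ differ only in the type of $\nu=\nu_j$. In both, replace $y_\nu$ by $y_\nu+\delta^{j+1}\beta_\nu$ when generating the children of $\nu$.

The vector $y_\nu$ contains the noise $\delta^j\sigma\xi_\nu$, where $\sigma$ belongs to a regular parent, or $\sigma=1$ at the root. The vector $\xi_\nu$ is independent of all other draws and enters only through $y_\nu$. Condition on those draws. By Lemma 7(a,b), except with probability $3/d$, the replacement has KL divergence $\delta^2\|\beta_\nu\|^2/\sigma^2\le d^{-3}$. So it changes each acceptance probability by $O(1/d)$.

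After the replacement, a child $\kappa$ of $\nu$ holds
$$X_\kappa=U_\kappa X_\nu,\qquad y_\kappa=U_\kappa y_\nu+\delta^{j+1}s_\kappa,\qquad\text{where }s_\kappa=U_\kappa\beta_\nu+\sigma_\nu\xi_\kappa .$$
Let $Z_\kappa$ be the list of rows of $(U_\kappa,s_\kappa)$. The $m_j$ blocks $Z_\kappa$ have joint law $P_1$ in experiment $j$ and $P_0$ in experiment $j+1$, with $n=n_j$. The matrix $\Sigma_\nu$ affects the run only through them.

All other randomness is independent of these blocks and has the same law in both experiments. Fix it, including $i_\star$, the indices $J_i$, the feedback noise and the algorithm's coins. A client below $\kappa$ is then determined by $Z_\kappa$ and the messages it receives. The server and the clients outside the subtree of $\nu$ are determined by the messages on the links below $\nu$.

Fix a transcript of those links. The inputs that produce it and lead to acceptance form a product set over the blocks. Different transcripts give disjoint sets, and an accepting transcript has at most $B_j$ bits. By (4), the accepting set is simple. Lemma 6 now gives $|p_j-p_{j+1}|=O(1/n_j)$, because $\log(1/\epsilon)=O(\log^2d)$.

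Summing over the $H=O(\log\log d)$ levels gives $|p_0-p_H|=o(1)$. ∎

## Appendix E. Proof of Theorem 3 (Per-client Communication Lower Bound)

Let $m=\lfloor(d-1)/2\rfloor\ge20$ and $\Delta^2=m/(1000T)$. Suppose $R\le M\Delta T/20$. We solve the problem of Fact 4 with $O(B/M)$ bits, which proves the theorem.

**The instance.** Writing $|x|$ for Hamming weight, Alice and Bob form the unit vectors
$$\tilde x=(x,\sqrt{m-|x|},0)/\sqrt m,\qquad\tilde y=(y,0,\sqrt{m-|y|})/\sqrt m$$
in the first $m+2$ coordinates of $\mathbb R^d$. They publicly draw a Haar orthogonal matrix $O$, a uniform client $i_\star$ and a uniform $J\in[m]$. These are not given to the algorithm.

Bob sets $\theta=m\Delta O\tilde y$, which has norm at most one. Alice gives client $i_\star$ the arm $O\tilde x$ in position $J$, and the arms $Oe_{m+3},\dots,Oe_{2m+1}$ in the other positions. These arms are orthonormal. Arm $J$ has mean $\Delta\langle x,y\rangle$, and the others have mean zero.

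By rotation invariance, the joint law of $\theta$ and this arm list depends only on $\langle x,y\rangle$. Take that law for $\langle x,y\rangle=1$. Bob draws the lists of all other clients independently from its conditional law given $\theta$.

**The protocol.** Bob simulates the server and the other clients with true Gaussian feedback. Alice simulates client $i_\star$, answering all plays and queries with $\mathcal N(0,1)$. The link of $i_\star$ is cut just before it would exceed $10B/M$ bits. Alice accepts if arm $J$ is chosen more than $10T/m$ times.

To locate the next message on the link, each player announces when their side would next send if it heard nothing. An announcement costs at most a header and one bit. If a header alone exceeds the budget, no announcement is needed. The protocol therefore uses $O(B/M)$ bits.

**Correctness.** If $\langle x,y\rangle=0$, the whole run is independent of $J$. By Markov's inequality, Alice accepts with probability at most $0.1$.

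If $\langle x,y\rangle=1$, then $i_\star$ is independent of the instance. In the uncut run with true feedback, its link exceeds the budget with probability at most $0.1$. It plays $J$ at most $T/2$ times with probability at most $2R/(M\Delta T)\le0.1$. So true feedback would give acceptance with probability at least $0.8$.

Stop the run at acceptance. The KL divergence between true and simulated feedback up to that time is at most
$$\tfrac12(10T/m)\Delta^2+\tfrac12Qm^2\Delta^2\le0.01.$$
By Pinsker's inequality, Alice accepts with probability at least $0.7$. Fact 4 gives $B/M=\Omega(d)$. ∎

## Appendix F. Proof of Theorem 5 (Communication Cost with Frequent Conversations)

We may assume $\gamma\ge1/(MT)$, since otherwise the bound is trivial. Let $V=\mathbb E_\pi kk^\top$ and $s=\lceil T/Q\rceil$. In rounds $1,1+s,1+2s,\dots$, each client queries an independent $k\sim\pi$ and receives an answer $x$. Whenever its number of queries is a power of two, it uploads its sum of the vectors $xk$. The server broadcasts $\hat\theta=V^{-1}\frac1N\sum xk$, where $N$ is the total number of answers. Clients play greedily for the latest $\hat\theta$. With the rounding of Section 3.3, the cost is $O(MdL^2)$.

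Fix an arm $a$ and let $Y=x\,a^\top V^{-1}k$. Then $\mathbb EY=\langle a,\theta\rangle$. Both $|a^\top V^{-1}k|$ and $\mathbb E(a^\top V^{-1}k)^2$ are at most $d/\gamma$. So $\mathbb E|Y|^p\le C^pp!\,(d/\gamma)^{p-1}$ for $p\ge2$.

Put $\eta=dL/(\gamma N)$. By Bernstein's inequality and a union bound, all arms are estimated to within $O(\sqrt\eta+\eta)$ at all updates, except with probability $1/(MT)$. Gaps are at most two, so a greedy play has regret $O(\sqrt\eta)$. In round $t\ge2$ we have $N\ge M(t-1)/(2s)$. Summing over clients and rounds gives regret $O(M+\sqrt{dMTLs/\gamma})$, and $s\le2T/Q$. ∎

## Appendix G. Related Work

**Federated Linear Bandit.** Huang et al. [2021] and Li et al. [2024] are the closest works, and Dai et al. [2025] apply the conversational model to response selection. Wang et al. [2020] obtain regret $\widetilde O(d\sqrt{MT})$ with $\widetilde O(Md)$ numbers for a common arm set. Amani et al. [2023] prove that the cost is $\widetilde\Theta(Md)$ when arm sets are drawn afresh each round from a known distribution. Theorem 3 has the same form as their lower bound, but their construction uses changing arm sets and does not apply here. Algorithms for adversarially changing arm sets include those of Fan et al. [2023] and Yang et al. [2026]. The guarantees of the latter, which uses low-rank sketches, depend on a sketching error term.

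**Distributed Linear Algebra.** Ghadiri et al. [2024] solve distributed least squares with $\widetilde O(Md+d^2)$ numbers, using leverage score sampling and preconditioned Richardson iteration. Our estimation step follows their approach, and sketching the scores goes back to Spielman and Srivastava [2011]. What Theorem 1 adds is a multi-client exploration design built within the same budget. Its reweighting is in the spirit of Clarkson [1995] and Cohen et al. [2019].

Quadratic communication lower bounds are known over finite fields [Sun and Wang, 2012] and for exact problems on integer matrices [Vempala et al., 2020; Wang, 2026]. Exact problems do not directly suit bandits, whose noisy rewards have limited resolution. For approximate real problems, quadratic bounds were proved for deterministic protocols [Zhang et al., 2015] and one-way protocols [Dagan et al., 2019]. Our reduction needs randomized interactive protocols acting on many more than $d$ exchangeable vectors, which is the setting of Lemma 6.

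Wishart matrices serve as hard instances for matrix-vector queries in Braverman et al. [2020]; see also Dereziński et al. [2026]. Interpolation at the squares with one extra node follows Špalek's [2008] dual polynomial for OR. Lemma 3 belongs to the family of fermionic estimates begun by Yang [1962], and related Hilbert–Schmidt bounds are due to Christiansen [2023] and Visconti [2025]. We proved the form we need in order to have explicit constants. The random choice of a client in Appendix E is the symmetrization method of Phillips et al. [2012].
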